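# Denoising Arbitrary Fairness Audits and Learners: A Black-Box Framework with an Optimal Exchange Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one explicit transformation that turns an *arbitrary* statistic of $m$ true protected attributes into a statistic of $N$ randomly flipped attributes with the same mean. If the features do not nearly determine the attribute, the variance does not increase once $N\ge Vm$. Here $V$ is the factor by which the noise inflates the variance of a weighted group count, and this constant is optimal. With no such assumption, $N=O(m^2)$ suffices for bounded statistics, and this order is necessary. As consequences, we obtain noise-tolerant fair classification for *every* metric that can be audited from a clean sample, transfer guarantees of black-box learners to noisy data, and characterize the Lipschitz metrics that can be audited under noise. The results concern sample size. The running time is exponential in general, which no black-box method can avoid.

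## 1 Introduction

Procedures for measuring or enforcing fairness are usually designed for true protected attributes. Recorded attributes are often wrong, either by accident or because they were randomized for privacy.

Celis, Huang, Keswani and Vishnoi [7] study attributes that are flipped according to a known matrix $H$. They multiply noisy group counts by the inverse noise matrix and impose fairness constraints on the result. This gives guarantees on both accuracy and fairness for linear-fractional metrics and classes of bounded VC-dimension.

Their method uses the fact that the constraints are ratios of linear statistics. Many procedures have no such form. An audit may run a permutation test, train a model to predict the attribute from a representation, or compare groups within strata that contain two or three people. A learner may owe its guarantee to stability or smoothness instead of uniform convergence. Each such procedure has needed its own noise analysis.

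The obvious general remedy is to invert the noise on every attribute that the procedure reads. This removes the bias, but with $m$ attributes it can inflate the variance exponentially in $m$. We therefore ask: *which procedures can be made tolerant to flipping noises, and how many noisy records replace one clean record?*

### 1.1 Our contributions

We show that every statistic can be denoised, and we determine the cost (Theorem 3.2). Let $M$ be the $\ell_\infty$ operator norm of $H^{-1}$. Say that the data have *overlap* $\alpha$ if, given the features and label, every group has probability at least $\alpha$.

1. **With overlap, the cost is a constant factor.** Any statistic of $m$ clean attributes has a noisy counterpart with the same mean and no larger variance when $N\ge Vm$, where $V\le M^2/\alpha$. A weighted group count attains this bound. In this sense no statistic is more sensitive to noise than a count.
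2. **Without overlap, the cost is quadratic.** On a fixed dataset, which is the model of [7], any statistic with values in $[0,1]$ has its mean recovered to error $O(Mm/\sqrt N)$, with sub-Gaussian tails.

These bounds have three consequences.

- **All auditable metrics.** Suppose a metric can be audited with $m$ clean attributes. Then a denoised program over a set $\mathcal C$ of classifiers is approximately fair and loses no accuracy once $N\gtrsim M^2m\min\{m,1/\alpha\}\ln|\mathcal C|$. This is tight up to an absolute constant (Theorems 3.7 and 3.8).
- **Black-box estimators, tests and learners.** Under overlap, squared errors transfer with no loss, and testing errors transfer up to a factor of 4. Any learner's guarantees on linear criteria transfer with additive loss $Vm/N$. For private learners the whole output distribution transfers, even without overlap (Corollary 3.5 and Theorem 3.6).
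- **A characterization.** A Lipschitz metric can be consistently estimated under every non-singular flipping noise if and only if it can be consistently estimated from every constant fraction of the true attributes (Theorem 3.9).

### 1.2 Techniques

We compare the noisy dataset with one in which each true attribute is revealed with probability $\kappa=m/N$. Our transformation inverts the noise and also averages over all possible revealed sets.

For one individual, revealing the attribute contributes variance of order $\kappa$ to the clean statistic. In the transformed statistic the same individual has *weight* $\kappa$, and so contributes variance of order $\kappa^2V$. For $\kappa V\le1$, the one-individual operator is therefore a contraction in $L^2$, although it has negative entries. Contractions tensorize, so the exponential factor never appears.

For smaller $\kappa$ the operator is hypercontractive, which gives the tails needed for a union bound over classifiers. Individuals without overlap are handled by a separate $L^\infty$ estimate.

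### 1.3 Related work

**Noise-tolerant fair classification.** Lamy et al. [13], Awasthi et al. [1], Wang et al. [23] and Mozannar et al. [15] treat specific families of rate constraints. The framework of [7] covers linear-fractional metrics, and [8] extends it to adversarial perturbations. Zhu et al. [24] estimate the noise from several proxies and then correct group rates. In all of these works the analysis depends on the form of the metric. Ours assumes only that the metric has a clean audit.

**Noise in labels.** Unbiased correction of additive losses is studied in [16, 21], and statistical-query algorithms tolerate label noise [11]. Misclassification SIMEX [12] is a black-box method, but its validity depends on a correctly specified extrapolation function. Bell et al. [2] debias pairwise U-statistics under randomized response. Our statistics may have any order.

**Comparison of channels.** The closest ideas come from the "less noisy" order on channels. This order tensorizes and has a $\chi^2$ characterization [14, 17]. It is commonly used to bound a noisy channel *from above* by an erasure channel [17, 19], and part 2 of Theorem 3.9 is a version of that known comparison.

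Our main theorem goes in the opposite direction. Its consequence for Bayes risk under squared loss could also be derived from tensorization of that order, with an estimator that depends on the prior. To our knowledge, the prior-free transformation with its variance and hypercontractive bounds, the treatment of data without overlap, and the consequences for learners are new.

**Other tools.** We use the Hoeffding decomposition [9] and a moment inequality of Rio [18]. Running a learner on all labelings of a sample, as in Section 3.1, is an idea from [3, 10].

## 2 The model

There are $N$ individuals. Individual $a$ has known features $x_a$ and a known label $y_a$, both arbitrary. The protected attributes $Z_a\in[p]$ are independent, with unknown laws $g_a$, which we write as row vectors. Two cases are of particular interest.

- **Fixed dataset.** Each $g_a$ is a point mass at some $z_a$. This is the model of [7].
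- **Population.** The records are i.i.d., and we condition on features and labels, so that $g_a=\Pr[Z=\cdot\mid x_a,y_a]$. Inequalities between expectations can then be averaged over the features and labels.

**Definition 2.1 (Flipping noises).** Let $H$ be a known non-singular $p\times p$ stochastic matrix. We observe $\widehat Z_a=j$ with probability $H_{Z_a,j}$, independently over $a$. Put $M:=\max_j\sum_i|(H^{-1})_{ji}|$.

Since $H^{-1}\mathbf 1=\mathbf 1$, we have $M\ge1$. If every $H_{ii}\ge1-\eta>1/2$, the Neumann series gives $M\le1/(1-2\eta)$. (The parameter in [7] uses columns of $H^{-1}$ where we use rows.)

**Definition 2.2 (Clean procedures).** Let $\kappa\in(0,1]$. The *$\kappa$-sample* is the random vector $U\in([p]\cup\{\bot\})^N$ in which, independently, $U_a=Z_a$ with probability $\kappa$ and $U_a=\bot$ otherwise. Its *size* is $m:=\kappa N$. A *clean procedure* is any function $T$ on $([p]\cup\{\bot\})^N$. It may depend arbitrarily on all features and labels.

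We write $\mathbb ET$, $\operatorname{Var}T$ and $\|T\|_2$ for the moments of $T(U)$. For a randomized procedure, $T(u)$ denotes the average over its coins.

A procedure designed for $m_0\le m$ i.i.d. records can be run on the first $m_0$ revealed records. These exist except with probability $e^{-(m-m_0)^2/(2m)}$.

**Definition 2.3 (Overlap and exchange rate).** For $\alpha\in(0,\infty]$, let $n(\alpha)$ be the number of individuals with $\min_i g_a(i)<\alpha$. The data have *overlap $\alpha$* if $n(\alpha)=0$. In that case the *exchange rate* is
$$V:=\max_a\ \max_{h:[p]\to\mathbb R\text{ non-constant}}\ \frac{\operatorname{Var}\,(H^{-1}h)(\widehat Z_a)}{\operatorname{Var}\,h(Z_a)} .$$

The numerator is the variance of the usual unbiased estimate of $h(Z_a)$. Lemma 3.10 shows that $V\le M^2/\alpha$. For groups $0,1$ with flipping probabilities $\eta_0,\eta_1$,
$$V=1+\frac1{(1-\eta_0-\eta_1)^2}\max_a\left(\frac{\eta_0(1-\eta_0)}{g_a(1)}+\frac{\eta_1(1-\eta_1)}{g_a(0)}\right).$$
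For the noise used in the experiments of [7], namely $\eta_0=0.3$ and $\eta_1=0.1$, overlap $0.2$ gives $V<4.23$.

**Remark 2.4 (Creating overlap).** Independently with probability $r$, replace each $\widehat Z_a$ by a fresh draw from $\frac1p\mathbf 1^\top H$. The result is distributed as a flipped copy of attributes $Z'_a$, where $Z'_a$ is $Z_a$ redrawn uniformly with probability $r$. These attributes have overlap $r/p$. Under the natural coupling, the $\kappa$-samples of $Z$ and $Z'$ differ with probability at most $rm$. Thus every result that assumes overlap also applies to fixed datasets, with $\alpha=\beta/(pm)$, at the price of perturbing the clean procedure's input by $\beta$ in total variation.

**Problem 1 (Black-box denoising).** Given a clean procedure $T$, the matrix $H$ and the noisy attributes $\widehat Z$, match the guarantees of $T(U)$ without knowing the laws $g_a$.

## 3 Framework and theoretical results

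### 3.1 Our denoising framework

**Definition 3.1 (Denoised procedure).** For $i,j\in[p]$, let $K(j,i):=\kappa(H^{-1})_{ji}$ and $K(j,\bot):=1-\kappa$. The denoised version of $T$ is
$$T^\Delta(\widehat z):=\sum_{u\in([p]\cup\{\bot\})^N}T(u)\prod_{a=1}^NK(\widehat z_a,u_a).$$

The map $T\mapsto T^\Delta$ is linear, fixes constants, and depends only on $H$ and $\kappa$. Moments of $T^\Delta$ refer to $T^\Delta(\widehat Z)$.

To use this map for classification, let the fairness metric $\Omega(f)$ be any function of the classifier $f$, the features, the labels and the laws $g_a$. On a fixed dataset, this means any function of $f$ and the true dataset.

A *$(\tau,\delta)$-audit of size $m$* assigns to each $f$ a clean procedure $T_f$ with values in $[0,1]$, its acceptance probability. On the instance at hand it must satisfy
$$\Omega(f)\ge\tau\ \Rightarrow\ \mathbb ET_f\ge\tfrac23,\qquad\qquad \Omega(f)\le\tau-\delta\ \Rightarrow\ \mathbb ET_f\le\tfrac13 .$$
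Let $L(f)$ be the empirical risk, which depends only on features and labels. For a finite candidate set $\mathcal C$, our program is
$$\min_{f\in\mathcal C}L(f)\quad\text{s.t.}\quad T_f^\Delta(\widehat Z)\ge\tfrac12. \tag{DAudit}$$

There are two useful choices of $\mathcal C$.

- **A class of VC-dimension $t$.** If risk and fairness depend only on the predictions on the dataset, keep one classifier for each labeling. Then $\ln|\mathcal C|\le t\ln(eN/t)$.
- **Any clean learner that reads $m'$ sampled attributes.** Draw its sample positions and its coins, and run it on all $p^{m'}$ assignments of attributes. Then $\ln|\mathcal C|\le m'\ln p$, and $\mathcal C$ contains the classifier that the learner would return on the true attributes.

### 3.2 Main theorem: Performance of denoised procedures

Define
$$\sigma^2:=M^2\inf_{\alpha\in(0,\infty]}\Big(\frac\kappa\alpha+\kappa^2n(\alpha)\Big).$$
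We always have $\sigma^2\le M^2m^2/N$. Under overlap $\alpha$ we also have $\sigma^2\le M^2m/(\alpha N)$. The infimum covers the intermediate case, in which only some individuals lack overlap.

**Theorem 3.2 (Universal denoising).** *Let $T$ be any real-valued clean procedure.*

1. *(Mean.) $\mathbb ET^\Delta=\mathbb ET$.*
2. *(Variance.) If the data have overlap and $\kappa V\le1$, then*
$$\operatorname{Var}T^\Delta\le\kappa V\operatorname{Var}T .$$
3. *(Hypercontractivity.) If the data have overlap $\alpha$, $q\ge2$, and $s:=(q-1)\kappa M^2/\alpha\le1$, then*
$$\|T^\Delta-\mathbb ET\|_q^2\le s\operatorname{Var}T\qquad\text{and}\qquad\|T^\Delta\|_q\le\|T\|_2 .$$
4. *(Tails, with no overlap assumption.) If $T$ takes values in $[0,1]$, then for every $\varepsilon\in(0,1]$,*
$$\Pr\big[|T^\Delta-\mathbb ET|\ge\varepsilon\big]\le8\exp\big(-\varepsilon^2/(17\sigma^2)\big).$$

**Remark 3.3 (The exchange rate is exact).** Since $H^{\otimes N}$ is invertible, $T^\Delta$ is the only function of $\widehat Z$ that satisfies part 1 for all laws $g_a$. By multilinearity, the same holds if the laws range over an open set.

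Let $a$ and $h$ attain the maximum in Definition 2.3. Set $h(\bot)=\mathbb Eh(Z_a)$ and $T(u)=h(u_a)$. Then $\operatorname{Var}T^\Delta=\kappa V\operatorname{Var}T$. So for $N<Vm$, no transformation preserves all means without increasing some variance. Theorem 3.8 gives a lower bound that also applies to biased methods.

**Remark 3.4 (Running time).** Suppose that $T$ reads the $u_a$ in a fixed order and keeps one of $S$ memory states, with transition matrices $P_a(u_a)$. Replacing each of these by $\sum_uK(\widehat z_a,u)P_a(u)$ computes $T^\Delta$ in $O(NpS^2)$ operations. For fixed $p$, this gives polynomial time for any function of a bounded number of group counts, for polynomial-size sums of such functions, and for nearest-neighbor votes.

In general, exponentially many calls to $T$ are needed to estimate $\mathbb ET$, however large $N$ is. Take binary symmetric noise $\eta\in(0,1/2)$, a uniformly random dataset $z$, and a random bit $b$. Let $T(u)=b$ if $u$ reveals at least $m/2$ attributes and all of them agree with $z$, and let $T(u)=0$ otherwise. Then $|\mathbb ET-b|\le e^{-m/8}$. Given $\widehat Z$, a fixed query meets this condition with probability at most $(1-\eta)^{m/2}$. Take a union bound over the queries made when all answers are $0$. It shows that learning $b$ requires a number of queries of order at least $(1-\eta)^{-m/2}$.

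**Estimation errors.** Suppose that the data have overlap $\alpha$ and that we use a non-singular stochastic estimate $H'$ of $H$. Put $g'_a=g_aH(H')^{-1}$ and assume $\|g'_a-g_a\|_2\le\zeta$. Then $\mathbb ET^\Delta=\mathbb E[T(U)\prod_aw_a(U_a)]$, where $w_a(\bot)=1$ and $w_a(i)=g'_a(i)/g_a(i)$. We have $\mathbb Ew_a=1$ and $\mathbb Ew_a^2\le1+\kappa\zeta^2/\alpha$. By Cauchy–Schwarz, the squared bias is at most $(e^{m\zeta^2/\alpha}-1)\operatorname{Var}T$.

### 3.3 Consequences for audits and learners

**Corollary 3.5 (Estimators and tests).** *Assume overlap $\alpha$ and $N\ge Vm$.*

1. *If $T$ takes values in a Hilbert space, then $\mathbb E\|T^\Delta-\theta\|^2\le\mathbb E\|T-\theta\|^2$ for every fixed $\theta$.*
2. *If $T$ is the acceptance probability of a test, then the test that accepts when $T^\Delta\ge1/2$ has at most 4 times its error probability, on every instance.*
3. *If $N\ge3M^2m/\alpha$, then every real-valued clean estimator $T$ has a noisy counterpart $\widetilde T$ such that, for an absolute constant $C$ and all $t$,*
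$$\Pr[\widetilde T\le t]\le C\Pr[T\le t],\qquad\Pr[\widetilde T>t]\le C\Pr[T>t].$$

By part 3, the risk grows by at most a factor $C$ under every loss that vanishes at the target and is monotone on each side of it. So, under overlap, flipping noises change the sample complexity of scalar estimation by at most a constant factor, up to this constant in the risk.

For example, consider the total variation distance between two groups' distributions of a score with $d$ values. For fixed accuracy, fixed $p$ and groups of constant mass, it can be estimated from $O(d/\log d)$ clean records [20]. Part 1 and Remark 2.4, with a small constant $r$, give an estimate from $O(M^2d/\log d)$ noisy records. No overlap is needed. By contrast, estimating the group histograms takes order $d$ records.

We turn to learners. A randomized classifier is a function $f:\mathcal X\to[0,1]$. A *linear criterion* is $\ell(f)=c+\int f\,d\nu$, where $\nu$ is a signed measure with $|\nu|(\mathcal X)\le1$. It may depend on the unknown instance, but not on the random draws. Examples are:

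- the error rate minus the optimal fair error rate;
- $(\tau q_j(f)-q_i(f))/2$, where $q_i$ is the statistical rate or false positive rate of group $i$;
- the individual-fairness violation $(f(x)-f(x')-d(x,x'))/2$.

Write $y_+=\max\{y,0\}$.

**Theorem 3.6 (Black-box learners).** *Let a clean learner output $f=\mathcal A(U)$. Let $T_x(u)$ be the mean of $\mathcal A(u)(x)$ over the learner's coins.*

1. *Assume overlap and $N\ge Vm$. Let $f^\Delta(x)$ be $T_x^\Delta$ clipped to $[0,1]$. Then every linear criterion satisfies*
$$\mathbb E\,\ell(f^\Delta)_+\le\mathbb E\,\ell(f)_++Vm/N.$$
2. *Under the same assumptions, the deterministic classifier $\mathbf 1[T_x^\Delta\ge1/2]$ differs from any fixed $f^\star:\mathcal X\to\{0,1\}$ at any point $x$ with probability at most $4\,\mathbb E|f(x)-f^\star(x)|$.*
3. *Suppose that $\mathcal A$ has finitely many outputs and is $\varepsilon$-differentially private with respect to changing one coordinate of $u$, including to or from $\bot$. Then, without overlap, there is an algorithm on $\widehat Z$ whose output law is within total variation distance $3e^\varepsilon Mm/\sqrt N$ of the law of $\mathcal A(U)$.*

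Parts 1 and 2 need no hypothesis class, and the criterion need not be known or auditable.

Some restriction in part 3 is necessary. On a uniformly random binary dataset, a clean procedure can name a member of group 1 with probability close to 1. Under symmetric noise $\eta$, no procedure does so with probability above $1-\eta$.

For deterministic classifiers from a given class, and for arbitrary non-convex metrics, we use Program (DAudit).

**Theorem 3.7 (Performance of Program DAudit).** *Let $\Omega$ have a $(\tau,\delta)$-audit of size $m$, and let $\mathcal C$ be chosen independently of $(Z,\widehat Z)$. With probability at least $1-8|\mathcal C|e^{-1/(612\sigma^2)}$, the following holds for every $f^\star\in\mathcal C$ with $\Omega(f^\star)\ge\tau$. The program is feasible, and any optimizer $f^\Delta$ satisfies*
$$L(f^\Delta)\le L(f^\star)\qquad\text{and}\qquad\Omega(f^\Delta)>\tau-\delta .$$
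*In particular, the failure probability is at most $\beta$ when*
$$N\ge612\,M^2\,m\min\{m,1/\alpha\}\,\ln(8|\mathcal C|/\beta),$$
*where $\alpha$ is the overlap, and $1/\alpha=\infty$ if there is none.*

**Theorem 3.8 (Matching lower bound).** *Take binary symmetric noise $\eta\in[1/4,1/2)$. Let $m\ge576$, $\alpha\in[0,1/4]$, $k\ge16$ and $N\ge\max\{m,16\ln k\}$. There exist $k$ candidates, a metric with a $(1,\frac12)$-audit of size $m$, and a family of instances such that:*

- *each instance has $g_a(i)\ge\alpha$ for all $a,i$, and has a candidate with $\Omega=1$;*
- *if an algorithm on $\widehat Z$ returns a candidate with $\Omega>1/2$ with probability at least $1/2$ on every instance, then, for an absolute constant $c>0$,*
$$N\ge c\,M^2\,m\min\{m,1/\alpha\}\ln k .$$

Finally, we determine which metrics tolerate noise on a fixed dataset. Fix the features, the labels and the classifier, so that a metric is a function $\Omega:[p]^N\to[0,1]$. Call it *$\Lambda$-Lipschitz* if changing one attribute changes its value by at most $\Lambda/N$.

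Let $\mathrm{err}_H(\Omega)$ be the smallest root-mean-square error, in the worst case over $z$, of an estimator of $\Omega(z)$ from $\widehat Z$. Let $\mathrm{err}^\circ_\kappa(\Omega)$ be the same quantity for estimators from the $\kappa$-sample.

**Theorem 3.9 (Characterization of noise-tolerant metrics).**

1. *If $\Omega$ is $\Lambda$-Lipschitz and $\kappa\le1/(pM^2)$, then*
$$\mathrm{err}_H(\Omega)\le\mathrm{err}^\circ_\kappa(\Omega)+\Lambda\,(2pM^2\kappa+1/N).$$
2. *Let $H$ have positive entries, and put $\chi:=\max_i\sum_j(p^2H_{ij})^{-1}-1$. If $\kappa\ge\chi/(1+\chi)$, then $\mathrm{err}^\circ_\kappa(\Omega)\le\mathrm{err}_H(\Omega)$.*
3. *Let $(\Omega_N)$ be $\Lambda$-Lipschitz metrics, with $\Lambda$ and $p$ fixed. Then $\mathrm{err}_H(\Omega_N)\to0$ for every non-singular $H$ if and only if $\mathrm{err}^\circ_\kappa(\Omega_N)\to0$ for every $\kappa>0$.*

For binary symmetric noise with $\rho=1-2\eta$, and any $\varepsilon\in(0,1/2]$, parts 1 and 2 read
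$$\mathrm{err}^\circ_{\rho^2}\ \le\ \mathrm{err}_H\ \le\ \mathrm{err}^\circ_{\varepsilon\rho^2}+\Lambda(4\varepsilon+1/N).$$

### 3.4 Proof overview of Theorem 3.2

The proof uses two lemmas. The first concerns a single individual $a$. For $h:[p]\cup\{\bot\}\to\mathbb R$, define
$$(Kh)(j):=\sum_uK(j,u)h(u),\qquad D_ah:=Kh-\mathbb Eh(U_a).$$
We take $L^2$ norms under the law of $U_a$ or of $\widehat Z_a$, as appropriate. Sup norms range over the whole alphabet, including symbols of probability zero.

**Lemma 3.10 (One individual).** *The operator $D_a$ annihilates constants, and $\mathbb E(D_ah)(\widehat Z_a)=0$. Moreover:*

*(a) $\|D_ah\|_\infty\le2\kappa M\|h\|_\infty$.*

*(b) If $\min_ig_a(i)\ge\alpha$, then $\|D_ah\|_\infty^2\le(\kappa M^2/\alpha)\|h\|_2^2$.*

*(c) Under overlap $\alpha$, we have $\|D_ah\|_2^2\le\kappa V\|h\|_2^2$ and $V\le M^2/\alpha$.*

For a function $F$ of independent variables, let $\mathbb E_a$ average over variable $a$. The Hoeffding components of $F$ are
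$$F_J:=\prod_{a\in J}(I-\mathbb E_a)\prod_{a\notin J}\mathbb E_a\,F,\qquad J\subseteq[N].$$
They are orthogonal, they sum to $F$, and $F_\emptyset=\mathbb EF$.

**Lemma 3.11 (Moments from components).** *For $q\ge2$,*
$$\|F\|_q^2\le\sum_J(q-1)^{|J|}\|F_J\|_q^2 .$$

Each component of $T^\Delta$ is obtained from the corresponding component of $T$ by applying $D_a$ once for every $a\in J$. Lemma 3.10 therefore shrinks it geometrically in $|J|$, and Lemma 3.11 adds up the pieces.

## 4 Missing proofs in Section 3.4

### 4.1 Proof of Lemma 3.10

Put $\bar h=\sum_ig_a(i)h(i)$, and let $h_0(i)=h(i)-\bar h$ for $i\in[p]$. We have $\mathbb Eh(U_a)=(1-\kappa)h(\bot)+\kappa\bar h$ and $H^{-1}\mathbf 1=\mathbf 1$. Hence
$$D_ah=\kappa H^{-1}h_0. \tag{1}$$
This vanishes for constant $h$. The law of $\widehat Z_a$ is $g_aH$, so the mean of $D_ah$ is $\kappa g_ah_0=0$.

Part (a) follows from (1) and $\|h_0\|_\infty\le2\|h\|_\infty$.

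For the other parts, condition on whether $a$ is revealed. The law of total variance gives
$$\|h\|_2^2\ge\operatorname{Var}h(U_a)\ge\kappa\operatorname{Var}h(Z_a). \tag{2}$$
If $\min_ig_a(i)\ge\alpha$, then $\alpha\|h_0\|_\infty^2\le\operatorname{Var}h(Z_a)$. Therefore
$$\|H^{-1}h_0\|_\infty^2\le(M^2/\alpha)\operatorname{Var}h(Z_a). \tag{3}$$
Equations (1)–(3) give (b), and (3) gives $V\le M^2/\alpha$. Finally, (1) and the definition of $V$ give $\|D_ah\|_2^2\le\kappa^2V\operatorname{Var}h(Z_a)$. With (2), this proves (c). ∎

### 4.2 Proof of Lemma 3.11

We use the following inequality [18, Proposition 2.1]. If $q\ge2$, $X,Y\in L^q$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2.$$
For any function $G$ and any coordinate $a$, it applies to $X=\mathbb E_aG$ and $Y=(I-\mathbb E_a)G$. Apply it to $F$ with $a=1$, then to both resulting functions with $a=2$, and so on. After $N$ rounds the functions are the $F_J$, and $F_J$ has acquired the factor $(q-1)^{|J|}$. ∎

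### 4.3 Proof of Theorem 3.2

**Components and part 1.** In each coordinate write $K=\mathbb E_a+D_a$, and expand $T^\Delta=K^{\otimes N}T$. The term indexed by $J$ is $D_J\mathbb E_{J^c}T$, where $D_J=\bigotimes_{a\in J}D_a$ and $\mathbb E_{J^c}$ averages over the $U_a$ with $a\notin J$.

This term depends only on $(\widehat Z_a)_{a\in J}$ and has mean zero in each of these variables. It is therefore the Hoeffding component of $T^\Delta$. Since $D_a$ annihilates constants,
$$(T^\Delta)_J=D_J\,\mathbb E_{J^c}T=D_J\,T_J. \tag{4}$$
Taking $J=\emptyset$ proves part 1.

We next use three operator norms, each of which is multiplicative under tensor products.

- The $\infty\to\infty$ norm is the largest absolute row sum.
- The $2\to\infty$ norm is the largest weighted Euclidean row norm.
- The $2\to2$ norm is the top singular value of the matrix weighted by the two laws.

**Part 2.** By (4) and Lemma 3.10(c), $\|(T^\Delta)_J\|_2^2\le(\kappa V)^{|J|}\|T_J\|_2^2$. Orthogonality and $\kappa V\le1$ give
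$$\operatorname{Var}T^\Delta\le\sum_{J\ne\emptyset}(\kappa V)^{|J|}\|T_J\|_2^2\le\kappa V\operatorname{Var}T .$$

**Part 3.** By (4) and Lemma 3.10(b), $\|(T^\Delta)_J\|_\infty^2\le(\kappa M^2/\alpha)^{|J|}\|T_J\|_2^2$. Lemma 3.11 gives
$$\|T^\Delta-\mathbb ET\|_q^2\le\sum_{J\ne\emptyset}s^{|J|}\|T_J\|_2^2\le s\operatorname{Var}T.$$
The same computation with the term $J=\emptyset$ included gives $\|T^\Delta\|_q^2\le\|T\|_2^2$.

**Part 4.** We first prove a bound that uses no overlap. Let $G$ be a $[0,1]$-valued function of $n$ coordinates. Apply the first equality in (4) and Lemma 3.10(a) to $G-\frac12$. This gives $\|(G^\Delta)_J\|_\infty\le\frac12(2\kappa M)^{|J|}$ for $J\neq\emptyset$. Suppose that $4(q-1)\kappa^2M^2n\le1$. Then Lemma 3.11, together with $e^x-1\le2x$ on $[0,1]$, yields
$$\|G^\Delta-\mathbb EG\|_q^2\le\tfrac14\Big(\big(1+4(q-1)\kappa^2M^2\big)^n-1\Big)\le2(q-1)\kappa^2M^2n. \tag{5}$$

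Now fix $\alpha\in(0,\infty]$ and put $\sigma_\alpha^2=M^2(\kappa/\alpha+\kappa^2n(\alpha))$. Let $q\ge2$ satisfy $4q\sigma_\alpha^2\le1$. Let $B$ be the set of the $n(\alpha)$ individuals who lack overlap $\alpha$, and let $A$ be its complement. Write $K_A$ and $K_B$ for $K$ applied in those coordinates, and define
$$\bar T=\mathbb E_BT,\qquad R=K_BT-\bar T.$$
Here $\bar T$ is a function of $u_A$, and $R$ is a function of $(u_A,\widehat z_B)$. Then
$$T^\Delta-\mathbb ET=K_AR+(K_A\bar T-\mathbb ET). \tag{6}$$

The function $\bar T$ takes values in $[0,1]$, so its variance is at most $1/4$. By part 3 on the coordinates in $A$, the second term of (6) has $L^q$ norm at most $\frac12M\sqrt{q\kappa/\alpha}$.

For the first term, fix $\widehat z_B$. Part 3 gives
$$\|K_AR\|_{L^q(\widehat Z_A)}\le\|R\|_{L^2(U_A)}\le\|R\|_{L^q(U_A)}.$$
Raising to the power $q$ and averaging over $\widehat Z_B$ gives $\|K_AR\|_q\le\|R\|_q$. For each fixed $u_A$, inequality (5) applies to $G=T(u_A,\cdot)$. Hence $\|R\|_q\le\kappa M\sqrt{2q\,n(\alpha)}$.

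Adding the two bounds and using Cauchy–Schwarz,
$$\|T^\Delta-\mathbb ET\|_q\le\sqrt{2+\tfrac14}\;\sigma_\alpha\sqrt q=\tfrac32\,\sigma_\alpha\sqrt q .$$

Choose $q=\varepsilon^2/(17\sigma_\alpha^2)$, which satisfies $4q\sigma_\alpha^2\le1$. If $q\ge2$, Markov's inequality bounds the tail probability by $(3/(2\sqrt{17}))^q\le e^{-q}$. If $q<2$, then $8e^{-q}>1$ and the claim is trivial. Taking the infimum over $\alpha$ completes the proof. ∎

## 5 Proofs of the consequences in Section 3.3

### 5.1 Proof of Corollary 3.5

**Part 1.** Apply parts 1 and 2 of Theorem 3.2 to each coordinate in an orthonormal basis, and sum.

**Part 2.** By part 1 with $\theta=0$, we have $\mathbb E(T^\Delta)^2\le\mathbb ET^2\le\mathbb ET$. Hence $\Pr[T^\Delta\ge\frac12]\le4\mathbb ET$. The same argument for $1-T$ gives $\Pr[T^\Delta<\frac12]\le4\mathbb E(1-T)$.

**Part 3.** Fix the estimator's coins. The final inequalities can be averaged over them. Let $t_1<\dots<t_r$ be the possible values of $T$. Put $S_0=0$ and $S_l=(\mathbf 1[T\le t_l])^\Delta$. Since $S_r=1$, we may define
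$$\widetilde T=\min\{t_l:S_l\ge\tfrac12\}.$$
The event $\widetilde T>t_l$ implies $S_l<\frac12$. By part 2, it has probability at most $4\Pr[T>t_l]$.

For the other tail, let $w_l=\Pr[T=t_l]$. Theorem 3.2(3) with $q=4$ gives, for $i<j$,
$$\mathbb E|S_j-S_i|^4\le\Big(\sum_{i<l\le j}w_l\Big)^2.$$
A standard maximal inequality [4, Theorem 10.2] states that this condition implies, for an absolute constant $C_0$ and all $\lambda>0$,
$$\Pr\Big[\max_{j\le l}|S_j|\ge\lambda\Big]\le C_0\lambda^{-4}\Big(\sum_{j\le l}w_j\Big)^2 .$$
With $\lambda=\frac12$, we get $\Pr[\widetilde T\le t_l]\le16C_0\Pr[T\le t_l]$. ∎

### 5.2 Proof of Theorem 3.6

**Part 1.** Put $s=\kappa V\le1$. We first show that denoising a $[0,1]$-valued procedure $G$ rarely leaves $[0,1]$ by much. Let $\mu=\mathbb EG\in(0,1)$. Theorem 3.2 gives $\operatorname{Var}G^\Delta\le s\mu(1-\mu)$. For all real $y$,
$$(-y)_+\le\frac{(y-\mu)^2}{4\mu},\qquad(y-1)_+\le\frac{(y-\mu)^2}{4(1-\mu)}.$$
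Taking expectations and adding,
$$\mathbb E\operatorname{dist}(G^\Delta,[0,1])\le s/4. \tag{7}$$
If $\mu\in\{0,1\}$, the variance is zero and (7) also holds.

Let $\varphi(x)=T_x^\Delta$ be the unclipped classifier. Integrating (7) against $|\nu|$ gives
$$\mathbb E|\ell(f^\Delta)-\ell(\varphi)|\le s/4. \tag{8}$$

On randomized classifiers, $\ell$ ranges over an interval of length at most 1. If this interval does not contain 0, then $\ell_+$ is either zero or equal to $\ell$. In that case the claim follows from (8) and $\mathbb E\ell(\varphi)=\mathbb E\ell(f)$.

Otherwise, let $P(u)$ and $Q(u)$ be the averages, over the learner's coins, of $\ell(\mathcal A(u))_+$ and $(-\ell(\mathcal A(u)))_+$. Both lie in $[0,1]$. By linearity, $\ell(\varphi)=P^\Delta-Q^\Delta$. Using (7) twice,
$$\mathbb E\,\ell(\varphi)_+\le\mathbb EP^\Delta+\mathbb E(-P^\Delta)_++\mathbb E(-Q^\Delta)_+\le\mathbb E\,\ell(f)_++s/2 .$$
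Adding (8) proves the claim.

**Part 2.** Apply Corollary 3.5(2) to $T_x$.

**Part 3.** For each output $o$, let $G_o(u)=\Pr[\mathcal A(u)=o]$ and $\pi_o=\mathbb EG_o$. Changing the coordinates in $J$ changes $G_o$ by a factor of at most $e^{\varepsilon|J|}$. Hence $\|\mathbb E_{J^c}G_o\|_\infty\le e^{\varepsilon|J|}\pi_o$. By (4) and Lemma 3.10(a),
$$\operatorname{Var}G_o^\Delta\le\pi_o^2\Big(\big(1+4e^{2\varepsilon}\kappa^2M^2\big)^N-1\Big).$$
Put $x=4e^{2\varepsilon}M^2m^2/N$. We may assume $x\le1$, since otherwise the claimed bound exceeds 1. Then $\Gamma:=\sum_o|G_o^\Delta-\pi_o|$ satisfies $\mathbb E\Gamma\le\sqrt{2x}$.

The numbers $G_o^\Delta$ sum to 1, and their negative parts sum to at most $\Gamma/2$. Keeping the positive parts and normalizing therefore changes this vector by at most $\Gamma$ in $\ell_1$. The resulting distribution is within total variation distance $\Gamma$ of $\pi$, and the algorithm samples from it. Its output law is within $\mathbb E\Gamma\le3e^\varepsilon Mm/\sqrt N$ of $\pi$. ∎

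### 5.3 Proof of Theorem 3.7

Condition on $\mathcal C$. Apply Theorem 3.2(4) with $\varepsilon=1/6$ and take a union bound. With the stated probability, $|T_f^\Delta-\mathbb ET_f|<1/6$ for all $f\in\mathcal C$.

On this event, every $f^\star$ with $\Omega(f^\star)\ge\tau$ is feasible, so $L(f^\Delta)\le L(f^\star)$. Every feasible $f$ has $\mathbb ET_f>1/3$, and hence $\Omega(f)>\tau-\delta$. The sample bound follows from $\sigma^2\le M^2m\min\{m,1/\alpha\}/N$. ∎

### 5.4 Proof of Theorem 3.8

**Instances.** Put $\alpha'=\max\{\alpha,144/m\}\le1/4$ and $\gamma=12\sqrt{\alpha'/m}\le\alpha'$. Choose $c^1,\dots,c^k\in\{\pm1\}^N$ with $\langle c^i,c^j\rangle\le N/2$ for $i\ne j$. Such vectors exist, since uniformly random ones fail with probability at most $\binom k2e^{-N/8}<1$.

The individuals have distinct features, and candidate $f_i$ predicts $(1+c_a^i)/2$ on individual $a$. In instance $j$, the attribute $Z_a\in\{0,1\}$ has
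$$g_a(1)=2\alpha'+\gamma c_a^j\in[\alpha',3\alpha'].$$
Both groups therefore have probability at least $\alpha'$. Define
$$\Omega(f_i)=\frac1{\gamma N}\sum_ac_a^i\big(g_a(1)-2\alpha'\big).$$
In instance $j$, this equals 1 for $i=j$ and is at most $1/2$ otherwise.

**The audit.** Accept $f_i$ if
$$\sum_{a:\,U_a\ne\bot}c_a^i(U_a-2\alpha')\ge\tfrac34m\gamma.$$
The sum has mean $m\gamma\,\Omega(f_i)$. Since $\mathbb E(Z_a-2\alpha')^2\le3\alpha'$, its variance is at most $3\alpha'm$. By Chebyshev's inequality, the audit errs with probability at most $48\alpha'/(m\gamma^2)=1/3$.

**The information bound.** Let $\rho=1-2\eta=1/M$. In instance $j$, the $\widehat Z_a$ are independent Bernoulli variables with means $b+\rho\gamma c_a^j$, where $b=\eta+2\rho\alpha'\in[\frac14,\frac34]$. Bound the KL divergence in each coordinate by the $\chi^2$ divergence. The divergence of their joint law from $\mathrm{Bernoulli}(b)^{\otimes N}$ is then at most
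$$\frac{N\rho^2\gamma^2}{b(1-b)}\le\frac{768\,N\alpha'}{M^2m}.$$
This also bounds the mutual information between a uniformly random $j$ and $\widehat Z$.

A successful algorithm identifies $j$ with probability at least $1/2$. By Fano's inequality, the mutual information is at least $\frac12\ln k-\ln2\ge\frac14\ln k$. Thus $N\ge M^2m\ln k/(3072\,\alpha')$, and $1/\alpha'=\min\{1/\alpha,m/144\}$. ∎

### 5.5 Proof of Theorem 3.9

**Part 1.** Let $T$ be a clean estimator with worst-case root-mean-square error $e_0$. Apply Remark 2.4 with $r=pM^2\kappa\le1$. The new attributes $Z'$ have overlap $M^2\kappa$, so $\kappa V\le1$. Let $U'$ be their $\kappa$-sample, and evaluate $T^\Delta$ on their flipped copy. By Corollary 3.5(1) and the triangle inequality,
$$\|T^\Delta-\Omega(z)\|_2\le\|T(U')-\Omega(z)\|_2\le e_0+\|\Omega(Z')-\Omega(z)\|_2 .$$
The number of redrawn attributes is $\mathrm{Binomial}(N,r)$. The last term is therefore at most $\Lambda(r+\sqrt{r/N})\le\Lambda(2r+1/N)$.

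**Part 2.** We use the same method in reverse. For $h:[p]\to\mathbb R$, let $c=\frac1p\sum_jh(j)$, and define
$$(K'h)(\bot)=c,\qquad(K'h)(i)=c+\big((Hh)(i)-c\big)/\kappa .$$
The operator $K'$ fixes constants. If $z_a=i$, then $\mathbb E(K'h)(U_a)=(Hh)(i)=\mathbb Eh(\widehat Z_a)$. By Cauchy–Schwarz,
$$\operatorname{Var}(K'h)(U_a)=\frac{1-\kappa}\kappa\Big(\sum_j\big(H_{ij}-\tfrac1p\big)h(j)\Big)^2\le\frac{1-\kappa}\kappa\,\chi\;\mathbb Eh(\widehat Z_a)^2\le\mathbb Eh(\widehat Z_a)^2 .$$
These are the only one-individual facts used in the proof of parts 1 and 2 of Theorem 3.2. Hence $(K')^{\otimes N}$ maps any estimator from $\widehat Z$ to an estimator from $U$ with the same mean and no larger variance, for every $z$.

**Part 3.** Suppose that $\mathrm{err}^\circ_\kappa\to0$ for every $\kappa>0$. Part 1 gives $\limsup_N\mathrm{err}_H\le2\Lambda pM^2\kappa$ for all small $\kappa$, so $\mathrm{err}_H\to0$.

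Conversely, take $H=\rho I+\frac{1-\rho}p\mathbf 1\mathbf 1^\top$ with $\rho\in(0,1)$. This matrix is non-singular, and $\chi\to0$ as $\rho\to0$. So, for any given $\kappa>0$, part 2 applies once $\rho$ is small enough. ∎

## 6 Conclusion, limitations & future work

Under flipping noises, the sample size needed to enforce a fairness metric is controlled by the size of a clean audit for it, whatever the form of the metric. One transformation works for all procedures. Its cost is a constant factor under overlap and is quadratic without overlap, and both bounds are attained.

The proof of Theorem 3.2 treats each individual separately. It therefore allows a different known matrix $H_a$ for each individual, which covers known feature-dependent noise. It also covers joint noise on attributes and labels, by taking $Z_a$ to be the pair. Both settings are raised in [7].

The noise must be known, or accurately estimated, and independent across individuals. The transformation is efficient only for structured procedures, and we have not evaluated it empirically. An efficient method for all polynomial-time procedures is unlikely even with access to their code. Applied to Gaussian elimination, it would solve learning parity with noise, which is believed to be hard [5, 6].

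Two questions remain open. The first is which clean learners, beyond those with small memory, have efficient denoised versions. The second is how far the privacy condition in Theorem 3.6 can be weakened while the whole output distribution remains reproducible.

## References

[1] P. Awasthi, M. Kleindessner, J. Morgenstern. Equalized odds postprocessing under imperfect group information. AISTATS, 2020.

[2] J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. AISTATS, 2020.

[3] G. Benedek, A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.

[4] P. Billingsley. *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.

[5] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.

[6] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

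[7] L. E. Celis, L. Huang, V. Keswani, N. K. Vishnoi. Fair classification with noisy protected attributes: A framework with provable guarantees. ICML, 2021. arXiv:2006.04778.

[8] L. E. Celis, A. Mehrotra, N. K. Vishnoi. Fair classification with adversarial perturbations. NeurIPS, 2021. arXiv:2106.05964.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948. See also [22, Chapter 11].

[10] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[12] H. Küchenhoff, S. Mwalili, E. Lesaffre. A general method for dealing with misclassification in regression: The misclassification SIMEX. *Biometrics*, 2006.

[13] A. Lamy, Z. Zhong, A. Menon, N. Verma. Noise-tolerant fair classification. NeurIPS, 2019.

[14] A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*, 2018.

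[15] H. Mozannar, M. Ohannessian, N. Srebro. Fair learning with private demographic data. ICML, 2020.

[16] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.

[17] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[18] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 2009.

[19] A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inform. Theory*, 2016.

[20] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[21] B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. *JMLR*, 2018.

[22] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[23] S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta, M. Jordan. Robust optimization for fairness with noisy protected groups. NeurIPS, 2020.

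[24] Z. Zhu, Y. Yao, J. Sun, H. Li, Y. Liu. Weak proxies are sufficient and preferable for fairness with missing sensitive attributes. ICML, 2023. arXiv:2210.03175.
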